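\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\m}{\mathsf m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\JKO}{JKO}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[The Backward Error of the JKO Scheme]{The Backward Error of the JKO Scheme Generates Quantum Drift-Diffusion and Thin-Film Flows}
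\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Halmos and Hanin identified $\frac\eta4|\partial J|^2$ as the implicit bias of the JKO scheme with step size $\eta$ on an energy $J$. For diffusive energies their modified flow is backward parabolic. We show that the bias nevertheless generates a dynamics, globally in time and for rough data. For the Langevin free energy on $\R^d$, running the gradient flow from $\mu$ for time $\eta$ gives exactly the JKO step from a unique perturbed measure $B_\eta\mu$. We prove that, from every initial law with finite entropy and second moment, the iterates $B_\eta^{\lfloor\tau/\eta^2\rfloor}$ converge in total variation to the solution of the quantum drift-diffusion equation, the Wasserstein gradient flow of $\frac14|\partial J|^2$. The dimension is arbitrary, the potential may be non-convex, and the density may vanish. For porous-medium energies on the circle, the same iteration converges along subsequences to weak solutions of fourth-order equations that include the thin-film equation. For the entropy, we obtain a convergent explicit particle method that uses only a score and polynomially many particles.
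\end{abstract}

\maketitle

\section{Introduction}

Let $J$ be an energy on the space $P_2(\R^d)$ of probability measures with finite second moment. Write $\Phi_t$ for its Wasserstein gradient flow, the solution operator of
\[
\partial_t\rho=\dv\Big(\rho\,\nabla\frac{\delta J}{\delta\rho}(\rho)\Big).
\]
The scheme of Jordan, Kinderlehrer and Otto \cite{JKO} replaces $\Phi_\eta$ by the proximal step
\begin{equation}\label{eq:jko}
\JKO_\eta(\nu)=\argmin_{\rho\in P_2(\R^d)}\ J(\rho)+\frac1{2\eta}W_2^2(\rho,\nu).
\end{equation}
Under convexity assumptions the two agree to first order \cite{AGS}. Halmos and Hanin \cite{HH} asked how they differ. Assuming enough smoothness, they found that the scheme follows, to second order, the gradient flow of
\begin{equation}\label{eq:HH}
J^\eta=J-\frac\eta4|\partial J|^2,\qquad |\partial J|^2(\rho)=\int\Big|\nabla\frac{\delta J}{\delta\rho}\Big|^2d\rho .
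\end{equation}
Their central example is the free energy
\begin{equation}\label{eq:free}
J(\rho)=\Ent(\rho)+\int V\,d\rho,\qquad \Ent(\rho)=\int\rho\log\rho .
\end{equation}
Here $|\partial J|^2$ is the Fisher information relative to $e^{-V}$. Its first variation contains the Bohm potential, which led them to interpret the bias as a \emph{quantum drift-diffusion}. They point out two difficulties:
\begin{enumerate}
\item It is left open when the gradient flow of $J^\eta$ is well posed.
\item The velocity of the bias involves three derivatives of the density, so it has no evident particle discretization.
\end{enumerate}
The first difficulty is serious. For \eqref{eq:free}, the top-order part of the flow of $J^\eta$ is $\partial_t\rho=+\frac\eta2\Delta^2\rho$, which is backward parabolic. One may therefore doubt that \eqref{eq:HH} describes a dynamics at all, as opposed to one term in a Taylor expansion along a smooth solution.

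We show that it does. The idea is to attribute the error of the scheme to its initial condition, leaving the equation unchanged.

\begin{definition}[Backward Error Map]\label{def:B}
For a probability measure $\mu$ and $\eta>0$, put
\[
B_\eta\mu=(\mathrm{id}+\eta\nabla a)_\#\,p,\qquad p=\Phi_\eta\mu,\qquad a=\frac{\delta J}{\delta\rho}(p).
\]
\end{definition}

We will see that $\JKO_\eta\circ B_\eta=\Phi_\eta$ exactly. Iterating $B_\eta$ thus means alternately running the true flow and undoing a JKO step. The first-order motion cancels and only the bias accumulates. Formula \eqref{eq:HH} suggests that $B_\eta$ resembles the gradient flow of $+\frac14|\partial J|^2$ for time $\eta^2$, which has the forward parabolic sign. To see an effect of order one, we must control $\eta^{-2}$ iterations. This corresponds to physical time $1/\eta$, outside the range of finite-time backward error analysis.

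\subsection{Main Result: The Flow Generated by the Implicit Bias}

We take $J$ as in \eqref{eq:free} and make two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $V\in C^\infty(\R^d)$, and $\nabla^2V$, $\nabla^3V$, $\nabla^4V$ and $\nabla^2|\nabla V|^2$ are bounded.
\item[\textbf{(A2)}] $\rho_0\in P_2(\R^d)$ and $\Ent(\rho_0)<\infty$.
\end{itemize}
Assumption (A1) covers $V=0$, smooth periodic potentials, and any quadratic plus a smooth compactly supported function. We need neither convexity of $V$ nor integrability of $e^{-V}$.

\begin{prop}[Exact Backward Error]\label{prop:inverse}
Assume (A1). There is $\eta_0=\eta_0(V,d)>0$ such that for all $\eta\le\eta_0$ and $\mu\in P_2(\R^d)$, the measure $B_\eta\mu$ is the unique $\nu\in P_2(\R^d)$ with $\JKO_\eta(\nu)=\Phi_\eta\mu$.
\end{prop}

Set $U=\frac14|\nabla V|^2-\frac12\Delta V$, so that $\frac14|\partial J|^2(\rho)=\int|\nabla\sqrt\rho|^2+U\rho$. The Wasserstein gradient flow equation of this functional is the quantum drift-diffusion equation
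\begin{equation}\label{eq:qdd}
\partial_\tau\rho=\dv\Big(\rho\nabla\Big(U-\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)\Big)
=-\frac12\nabla^2:\big(\rho\nabla^2\log\rho\big)+\dv(\rho\nabla U).
\end{equation}
For $V=0$ it is the Derrida--Lebowitz--Speer--Spohn (DLSS) equation \cite{DLSS}.

\begin{definition}[Regular Solution]\label{def:sol}
A \emph{regular solution} of \eqref{eq:qdd} on $[0,T]$ is a narrowly continuous curve of probability densities with bounded entropy and second moment, such that
\[
\int_0^T\!\!\int\Big(\frac{|\nabla^2\rho|^2}{\rho}+\frac{|\nabla\rho|^4}{\rho^3}\Big)<\infty
\]
(with $0/0=0$), and such that $\frac{d}{d\tau}\int\varphi\rho=\cA(\rho,\varphi)$ in distributions for all $\varphi\in C_c^\infty(\R^d)$, where
\[
\cA(\rho,\varphi)=\int\Big(\frac{\nabla^2\varphi(\nabla\rho,\nabla\rho)}{2\rho}-\frac12\rho\,\Delta^2\varphi-\rho\,\nabla U\cdot\nabla\varphi\Big).
\]
\end{definition}

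\begin{theorem}[The Implicit Bias Generates Quantum Drift-Diffusion]\label{thm:main}
Assume (A1) and (A2), and let $T>0$. Then \eqref{eq:qdd} has exactly one regular solution $\rho$ on $[0,T]$ with $\rho(0)=\rho_0$, and
\[
\lim_{\eta\to0}\ \sup_{\tau\in[0,T]}\big\|B_\eta^{\lfloor\tau/\eta^2\rfloor}\rho_0-\rho(\tau)\big\|_{L^1(\R^d)}=0 .
\]
\end{theorem}

The theorem makes the quantum interpretation in \cite{HH} literal. No smoothness, positivity or stability is assumed of the iterates or of their limit. The bias $|\partial J|^2(\rho_0)$ may even be infinite. The proof is by compactness and gives no rate.

\smallskip
\textbf{(Earlier Work on One Step)} For $V=0$, the map $B_\eta$ adds Gaussian noise and then applies half of Tweedie's correction. This is the half-denoising step studied by Hyv\"arinen \cite{Hyv}, Beyler and Bach \cite{BB}, and Liang \cite{Liang}. Its interpretation as the reversal of a Wasserstein gradient step appears in \cite{LDK}. For smooth densities, \cite{BB,Liang} show that a single step has error $O(\eta^2)$, and the second-order corrector in \cite{Liang} is a multiple of the Bohm potential. The new content of Theorem~\ref{thm:main} is the nonlinear scaling limit of the iteration, for Langevin dynamics with a potential and for rough data.

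\smallskip
\textbf{(Earlier Work on the Limit Equation)} Global weak solutions of equations of the form \eqref{eq:qdd} were constructed by implicit schemes in \cite{GST,JM}. Matthes, McCann and Savar\'e \cite{MMS} studied gradient flows of squared slopes and used $J$ as a Lyapunov functional for them. Uniqueness through contraction of the Hellinger distance is due to Fischer \cite{Fischer}, and the underlying monotone structure was developed by Matthes, Savar\'e and Schlichting \cite{MSS}. We include a uniqueness proof along these lines because we need it on $\R^d$ with an unbounded potential. We claim no novelty for that principle.

\subsection{Illustrative Examples}

\begin{itemize}
\item \textbf{Entropy.} For $V=0$, the map $B_\eta$ sends $\mathcal N(0,s\I)$ to $\mathcal N(0,s'\I)$ with $s'=s+\eta^2/(s+2\eta)$. The limit $\dot s=1/s$ is the Gaussian solution of the DLSS equation.
\item \textbf{Quadratic Potential.} For $V=\frac12x^\top Ax$, equation \eqref{eq:qdd} moves the mean $\bar x$ and covariance $\Sigma$ of a Gaussian by
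\[
\dot{\bar x}=-\tfrac12A^2\bar x,\qquad \dot\Sigma=\Sigma^{-1}-\tfrac12(A^2\Sigma+\Sigma A^2).
\]
This is the Bures--Wasserstein correction of \cite{HH} with its sign reversed.
\item \textbf{Kullback--Leibler Divergence.} If $\pi=e^{-V}$ is a probability density, then $J=\mathrm{KL}(\cdot\,\|\,\pi)$. The limit is the gradient flow of one quarter of the score-matching loss $\int|\nabla\log\rho-\nabla\log\pi|^2d\rho$.
\end{itemize}

\subsection{Porous-Medium Energies and the Thin-Film Equation}

The phenomenon extends to degenerate nonlinear diffusion. On $\T=\R/\mathbb Z$ take
\[
J(\rho)=\frac1{m-1}\int_\T\rho^m,\qquad a=\frac{\delta J}{\delta\rho}=\frac m{m-1}\rho^{m-1},\qquad m>1 .
\]
Then $\Phi_t$ solves the porous-medium equation $\partial_t\rho=(\rho^m)_{xx}$, and the bias is a Dirichlet energy of $\rho^{m-1/2}$ \cite{HH}. The gradient flow equation of $\frac14|\partial J|^2$ is
\begin{equation}\label{eq:tf}
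\partial_\tau\rho=-\frac m2(\rho^ma_{xx})_{xx}
=\frac m2\,\Gamma(\rho)_{xx}-\frac{m^2}{2(2m-1)}(\rho^{2m-1})_{xxxx},
\end{equation}
where
\[
\Gamma(\rho)=\rho a_x^2=\Big(\frac{4m}{3m-2}\Big)^2\rho^{m/2}\Big(\partial_x\rho^{(3m-2)/4}\Big)^2 .
\]
For non-smooth densities we use the last expression in each display.

\begin{theorem}[Implicit Bias for Nonlinear Diffusion]\label{thm:pme}
Let $m>1$ and let $\rho_0\in L^m(\T)$ be a probability density. For every $\eta>0$ we have $\JKO_\eta(B_\eta\rho_0)=\Phi_\eta\rho_0$ and $J(B_\eta\rho_0)\le J(\rho_0)$. Every sequence $\eta\to0$ has a subsequence along which $B_\eta^{\lfloor\tau/\eta^2\rfloor}\rho_0\to\rho(\tau)$ in $W_2$, locally uniformly in $\tau\ge0$. The limit is a narrowly continuous distributional solution of \eqref{eq:tf} with $\rho(0)=\rho_0$, and
\[
\rho\in L^\infty(0,\infty;L^m(\T)),\qquad \partial_x\rho^{(3m-2)/4}\in L^4((0,\infty)\times\T).
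\]
\end{theorem}

\begin{remark}
For $m=3/2$, \eqref{eq:tf} is the thin-film equation $\partial_\tau\rho=-\frac98(\rho\rho_{xxx})_x$. For almost every $\tau$, the last bound gives $\rho(\tau,x)=O(|x-x_0|^{6/5})$ at each zero $x_0$. The JKO bias therefore selects solutions with zero contact angle. We do not prove uniqueness for \eqref{eq:tf}, which is why subsequences appear.
\end{remark}

\subsection{A Particle System for the Fisher Information Flow}

We now turn to difficulty (2). Let $V=0$, and draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$. With independent standard Gaussian vectors $Z_k^i$, iterate
\begin{equation}\label{eq:particles}
Y_k^i=X_k^i+\sqrt{2\eta}\,Z_k^i,\qquad
X_{k+1}^i=\frac12Y_k^i+\frac12\,\frac{\sum_jX_k^j\,e^{-|Y_k^i-X_k^j|^2/4\eta}}{\sum_je^{-|Y_k^i-X_k^j|^2/4\eta}} .
\end{equation}
Write $\mu_k=\frac1N\sum_i\delta_{X_k^i}$, so that $\Phi_\eta\mu_k$ is a Gaussian kernel density estimate.

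\begin{theorem}[Particle Approximation]\label{thm:particles}
Let $V=0$, assume (A2), and let $N=N(\eta)\ge\eta^{-8(d+4)}$. With $\rho$ as in Theorem~\ref{thm:main},
\[
\sup_{\tau\in[0,T]}\big\|\Phi_\eta\mu_{\lfloor\tau/\eta^2\rfloor}-\rho(\tau)\big\|_{L^1}\longrightarrow0\qquad\text{in probability as }\eta\to0 .
\]
\end{theorem}

The exponent is not optimized. The recent lattice approximations of the DLSS equation in \cite{MRSS,MiSS} are deterministic and one-dimensional. The scheme \eqref{eq:particles} is explicit, needs no mesh, and works in every dimension.

\section{Strategy of Proof of Theorem~\ref{thm:main}}

A Taylor expansion shows that $B_\eta$ is consistent with \eqref{eq:qdd}. The main issue is stability, because the map $\mathrm{id}+\eta\nabla a$ is an explicit step of a backward diffusion. The flow lowers $J$ at order $\eta$, and this step raises it by the same amount to leading order. We must show that the remainder has a good sign for arbitrary $\mu$.

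Here is the mechanism when $V=0$. Put $p_t=\Phi_t\mu$ and $M_t=\nabla^2\log p_t$. Hamilton's inequality \cite{Ham} gives $tM_t\ge-\frac12\I$. For $1\le\theta<2$ consider
\[
E_\theta(t)=\int p_t\Big(\log p_t-\frac1\theta\log\det(\I+\theta tM_t)\Big).
\]
Each $E_\theta$ starts at $\Ent(\mu)$, and a change of variables gives $E_1(t)=\Ent(B_t\mu)$. A Bochner-type computation yields
\[
E_\theta'(t)\le-(2-\theta)\,t\int p_t\tr\big[M_t^2(\I+\theta tM_t)^{-1}\big].
\]
At the endpoint $\theta=2$, this monotonicity gives an integrated form of the reverse local log-Sobolev inequality of Eskenazis and Shenfeld \cite{ES}. We use the interior value $\theta=3/2$, which supplies two different bounds:
\begin{enumerate}
\item The gap $E_{3/2}(\eta)-E_1(\eta)$ controls the negative part of $M_\eta$ in $L^2(p_\eta)$. This gives compactness and lets us pass to the limit in the equation.
\item The decay of $E_{3/2}$ controls the positive part of $M_t$ at intermediate times. This excludes convex kinks in the limit and places it in the uniqueness class.
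\end{enumerate}
A potential is handled by changing the coefficients of the functional by $O(\eta)$. For the porous-medium equation there is a parallel family of functionals, with the Aronson--B\'enilan inequality \cite{AB} in place of Hamilton's.

\medskip
\noindent\textbf{Outline.} Appendix~\ref{app:step} studies one step of $B_\eta$ and proves Proposition~\ref{prop:inverse}. Appendix~\ref{app:unique} proves uniqueness of regular solutions. Appendices~\ref{app:conv}, \ref{app:pme} and \ref{app:particles} prove Theorems~\ref{thm:main}, \ref{thm:pme} and \ref{thm:particles}.

\appendix

\section{One Step of the Backward Error Map}\label{app:step}

We assume (A1) in Appendices~\ref{app:step}--\ref{app:conv}. Thus $U$ is bounded below and has bounded Hessian. Constants $c,C>0$ depend only on $V$ and $d$ unless stated otherwise, and we decrease $\eta_0\le1$ as needed. Matrix norms are Frobenius norms, and $M_\pm\ge0$ are the positive and negative parts of a symmetric matrix $M$. We write $\zeta_R=\zeta(\cdot/R)$ for smooth radial cutoffs increasing to $1$.

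Let $L=\Delta-\nabla V\cdot\nabla$ and $\m(\mu)=1+\int|x|^2d\mu$. The flow $p_t=\Phi_t\mu$ is the law of the diffusion with generator $L$. It is smooth for $t>0$, satisfies $J(p_t)\le J(\mu)$, and has $\m(p_t)\le C\m(\mu)$ for $t\le1$. For $p=p_t$ we write
\[
b=\nabla\log p,\qquad S=\nabla^2\log p,\qquad a=\log p+V,\qquad M=\nabla^2a .
\]
Recall that $\Ent\ge-C\m$, and that $\Ent$ is narrowly lower semicontinuous on sets where $\m$ is bounded. We also use
\begin{equation}\label{eq:small}
r\log^2r\le r|x|^2+Ce^{-|x|/2}\qquad(0<r\le1,\ x\in\R^d),
\end{equation}
which follows by comparing $r$ with $e^{-|x|}$.

\begin{lemma}[Semiconvexity]\label{lem:semi}
Let $\mu\in P_2(\R^d)$, $0<t\le\eta_0$ and $p=p_t$. Then $0<p\le Ct^{-d/2}$ and $tM\ge-\frac35\I$. For fixed $\mu$ and $t$, the functions $|a|$ and $|\nabla a|^2$ grow at most quadratically. Moreover,
\begin{equation}\label{eq:static}
\int p|b|^4+\Big(\int p|M|\Big)^2+\|p\|_{W^{2,1}}^2\le C\Big(1+\int p|M_-|^2\Big).
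\end{equation}
\end{lemma}

\begin{proof}
We use the ground-state transform, as in \cite{GLMRS}. The function $e^{V/2}p_t$ evolves by $\Delta-U$, and the Feynman--Kac formula gives
\[
p_t(x)=\int\E\exp\Big(-\frac{|x-y|^2}{4t}+\frac{V(y)-V(x)}2-\int_0^tU\big(y+\tfrac st(x-y)+\beta_s\big)ds\Big)\frac{\mu(dy)}{(4\pi t)^{d/2}},
\]
where $\beta$ is $\sqrt2$ times a Brownian bridge on $[0,t]$. The exponent has Hessian in $x$ at least $-\Lambda\I$, with $\Lambda=\frac1{2t}+C$. Mixtures of log-convex functions are log-convex, so $S\ge-\Lambda\I$. This gives $tM\ge-\frac35\I$ for small $t$.

Consequently $\log p(x+h)\ge\log p(x)+b(x)\cdot h-\frac\Lambda2|h|^2$. Exponentiating and integrating in $h$ gives $p\le(\Lambda/2\pi)^{d/2}$. Taking $x=0$ gives a quadratic lower bound on $\log p$. Taking $h=b(x)/\Lambda$ then gives a quadratic upper bound on $|b|^2$.

Next,
\[
\dv(p|b|^2b)=p\big(|b|^4+|b|^2\tr S+2S(b,b)\big)\ge p\big(|b|^4-C|b|^2|S_-|\big).
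\]
Integrate against $\zeta_R^4$, apply Young's inequality and let $R\to\infty$. This gives $\int p|b|^4\le C\int p|S_-|^2$. Similarly, $\dv(pb)=p(|b|^2+\tr S)$ gives $\int p\tr S_+\le\int p\tr S_-$. Now \eqref{eq:static} follows, since $M-S$ is bounded and $\nabla^2p=p(S+b\otimes b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Let $p=p_\eta$. By Lemma~\ref{lem:semi}, $\mathsf T=\mathrm{id}+\eta\nabla a$ is the gradient of a strongly convex function, hence a diffeomorphism, and $\nu=\mathsf T_\#p\in P_2$. Put
\[
\psi(y)=\min_x\Big\{a(x)+\frac{|x-y|^2}{2\eta}\Big\}.
\]
The minimum is attained when $y=\mathsf T(x)$. Hence $\frac1{2\eta}W_2^2(q,\nu)\ge\int\psi\,d\nu-\int a\,dq$ for all $q\in P_2$, with equality for $q=p$. Therefore
\[
J(q)+\frac1{2\eta}W_2^2(q,\nu)\ge\mathrm{KL}(q\,\|\,p)+\int\psi\,d\nu ,
\]
with equality for $q=p$. So $p$ is the unique minimizer in \eqref{eq:jko}.

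Conversely, suppose that $p$ minimizes \eqref{eq:jko} for some $\nu'$, and let $\mathsf T'$ be the optimal map from $p$ to $\nu'$. Comparing $p$ with $(\mathrm{id}+\epsilon\xi)_\#p$ for $\xi\in C_c^\infty$ and both signs of $\epsilon$ gives $\int p\,\xi\cdot(\eta\nabla a+x-\mathsf T')=0$. Thus $\mathsf T'=\mathsf T$ and $\nu'=\nu$.
\end{proof}

For the rest of this appendix, fix $\eta\le\eta_0$ and set $\nu=B_\eta\mu$ and
\[
\cD=\int p_\eta|(M_\eta)_-|^2,\qquad \cE_t=\int p_te_t,\qquad e_t=\tr\big[M_t^2\big(\I+t(M_t)_+\big)^{-1}\big].
\]
By \eqref{eq:static} and the linear growth of $\nabla V$,
\begin{equation}\label{eq:fisher}
\int p_\eta\big(|\nabla a_\eta|^2+|M_\eta|\big)\le C\big(\m(\mu)+\sqrt\cD\big).
\end{equation}

\begin{lemma}[Consistency]\label{lem:cons}
If $\varphi=|x|^2$ or $\varphi=V$, then
\begin{equation}\label{eq:moment}
\Big|\int\varphi\,d(\nu-\mu)\Big|\le C\eta^2\big(\m(\mu)+\sqrt\cD\big).
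\end{equation}
If $\varphi\in C_c^\infty$, then
\begin{equation}\label{eq:cons}
\Big|\int\varphi\,d(\nu-\mu)-\eta^2\cA(p_\eta,\varphi)\Big|\le C_\varphi\,\eta^3(1+\cD).
\end{equation}
\end{lemma}

\begin{proof}
In all cases
\[
L^2\varphi=\Delta^2\varphi-2\nabla V\cdot\nabla\Delta\varphi-2\nabla^2V:\nabla^2\varphi+\nabla^2\varphi(\nabla V,\nabla V)+2\nabla U\cdot\nabla\varphi
\]
grows at most quadratically. Write $p=p_\eta$ and $a=a_\eta$. We have $\int p\nabla a\cdot\nabla\varphi=-\int pL\varphi$ and $\frac d{dt}\int p_t(\varphi-tL\varphi)=-t\int p_tL^2\varphi$. Therefore
\[
\int\varphi\,d(\nu-\mu)=\int p\big[\varphi(x+\eta\nabla a)-\varphi-\eta\nabla a\cdot\nabla\varphi\big]-\int_0^\eta t\int p_tL^2\varphi\,dt .
\]
Together with \eqref{eq:fisher}, this proves \eqref{eq:moment}.

Now let $\varphi$ be supported in $\{|x|\le R/2\}$ with $R\ge4$. We claim that the bracket equals
\[
\tfrac12\eta^2\nabla^2\varphi(\nabla a,\nabla a)+O_\varphi\big(\eta^3(1+|b|^3)\big).
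\]
For $|x|\le R$ this is Taylor's formula. For $|x|>R$ the bracket is $\varphi(x+\eta\nabla a)$, which vanishes unless $\eta|\nabla a|\ge|x|/2$. Since $\eta|\nabla V|\le|x|/4$ there, this forces $\eta|b|\ge1$, and the claim follows.

The remainder is controlled by \eqref{eq:static}. Also $\int(p_t-p)L^2\varphi=O_\varphi(\eta)$. Finally, integrating the cross term $\int\nabla^2\varphi(\nabla p,\nabla V)$ by parts and using the formula for $L^2\varphi$ gives
\[
\frac12\int p\big(\nabla^2\varphi(\nabla a,\nabla a)-L^2\varphi\big)=\cA(p,\varphi).\qedhere
\]
\end{proof}

\begin{prop}[Entropy Dissipation]\label{prop:entropy}
If $\mu\in P_2(\R^d)$ has finite entropy and $\eta\le\eta_0$, then
\begin{equation}\label{eq:H}
\Ent(B_\eta\mu)+c\,\eta^2\cD+c\int_0^\eta t\,\cE_t\,dt\le\Ent(\mu)+C\eta^2\m(\mu).
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1: A pointwise inequality.} Let $D=\partial_t-L-2\nabla a\cdot\nabla$. Since $\partial_te^a=Le^a$, every smooth $F$ satisfies
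\begin{equation}\label{eq:D}
(\partial_t-L)(e^aF)=e^aDF.
\end{equation}
Differentiating $\partial_ta=La+|\nabla a|^2$ gives
\begin{gather*}
Da=-|\nabla a|^2,\qquad D|\nabla a|^2=-2|M|^2-2\nabla^2V(\nabla a,\nabla a),\\
DM=2M^2-M\nabla^2V-\nabla^2V\,M-\nabla^3V[\nabla a].
\end{gather*}
For $\alpha\ge-\frac35$ let $g(\alpha)=\alpha-\frac23\log(1+\frac32\alpha)$. This function is smooth and convex, with $0\le g\le C\min(|\alpha|,\alpha^2)$ and $|g'|\le C|\alpha|$. It also satisfies
\begin{equation}\label{eq:g}
\alpha(1+2\alpha)g'(\alpha)=2\alpha^2-\frac{\alpha^2}{2+3\alpha},\qquad
g(\alpha)-\big(\alpha-\log(1+\alpha)\big)\ge\frac14\alpha_-^2 .
\end{equation}
For the inequality, note that its left side vanishes at $0$ and has derivative $\alpha/((1+\alpha)(2+3\alpha))$.

The map $A\mapsto\tr g(A)$ is convex on symmetric matrices $A\ge-\frac35\I$. The chain rule and the identity in \eqref{eq:g} therefore give
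\[
D\tr g(tM)\le\tr\big[g'(tM)(M+t\,DM)\big]\le2t|M|^2-\frac t3e_t+Ct^2\big(|M|^2+|\nabla a|^2\big).
\]
For $\sigma\in[\frac12,1]$ define
\[
F=a+\sigma t|\nabla a|^2+\sigma^2\tr g(tM).
\]
For $t\le\eta$, and with a constant $C_0>0$ independent of $\sigma$, we obtain
\[
DF\le-(1-\sigma)|\nabla a|^2-2\sigma(1-\sigma)t|M|^2-\frac t{12}e_t+C_0\eta\big(|\nabla a|^2+t|M|^2\big).
\]
Choose $\sigma=1-2C_0\eta$. Then
\begin{equation}\label{eq:DF}
DF\le-C_0\eta\big(|\nabla a|^2+t|M|^2\big)-\frac t{12}e_t .
\end{equation}

\textbf{Step 2: Integration.} Fix $s\in(0,\eta)$. By Lemma~\ref{lem:semi} and \eqref{eq:small}, $p_t|F_t|$ is integrable on $[s,\eta]\times\R^d$. The functions $L\zeta_R$ are uniformly bounded and tend to $0$ pointwise. Integrate \eqref{eq:D} against $\zeta_Re^{-V}$ and let $R\to\infty$, using monotone convergence for the term with $DF$. This gives
\begin{equation}\label{eq:int}
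\int p_\eta F_\eta+\int_s^\eta\!\!\int p_t(-DF)\,dt=\int p_sF_s .
\end{equation}
The right side is at most
\[
J(\mu)+s\int p_s|\nabla a_s|^2+C\int p_s\min\big(s|M_s|,\,s^2|M_s|^2\big).
\]
By \eqref{eq:static} and $|(M_s)_-|\le C/s$, this stays bounded as $s\to0$. Then \eqref{eq:DF} and \eqref{eq:int} show that $\int_0^\eta\int p_t(|\nabla a|^2+t|M|^2)\,dt<\infty$. Hence $s\int p_s(|\nabla a_s|^2+s|M_s|^2)\to0$ along some sequence $s\to0$. Using that sequence in \eqref{eq:int}, we get
\begin{equation}\label{eq:Fbound}
\int p_\eta F_\eta+\frac1{12}\int_0^\eta t\,\cE_t\,dt\le J(\mu).
\end{equation}

\textbf{Step 3: Comparison with $J(\nu)$.} Take $t=\eta$. A change of variables and the identity $\int pLa=-\int p|\nabla a|^2$ give
\begin{align*}
J(\nu)&=\int p\big[\log p-\log\det(\I+\eta M)+V(x+\eta\nabla a)\big]\\
&\le\int p\Big[a+(\eta+C\eta^2)|\nabla a|^2+\tr\big(\eta M-\log(\I+\eta M)\big)\Big].
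\end{align*}
Use the inequality in \eqref{eq:g}, the bounds $1-\sigma^2\le C\eta$ and $g(\alpha)\le C|\alpha|$, and then \eqref{eq:fisher}. The result is
\[
J(\nu)\le\int p_\eta F_\eta-\frac14\eta^2\cD+C\eta^2\big(\m(\mu)+\sqrt\cD\big).
\]
Insert \eqref{eq:Fbound} and remove the potential energy with \eqref{eq:moment}. Since $\m\ge1$, Young's inequality absorbs the term $C\eta^2\sqrt\cD$.
\end{proof}

Fix $C_1$ so large that $\mathcal L=\Ent+C_1\m$ satisfies $\mathcal L\ge\m$. Adding a multiple of \eqref{eq:moment} to \eqref{eq:H} and absorbing $\sqrt\cD$ again gives
\begin{equation}\label{eq:lyap}
\mathcal L(B_\eta\mu)\le(1+C\eta^2)\,\mathcal L(\mu).
\end{equation}

\section{Uniqueness of Regular Solutions}\label{app:unique}

\begin{prop}\label{prop:unique}
If $\rho$ and $\tilde\rho$ are regular solutions on $[0,T]$, then $\|\sqrt{\rho(\tau)}-\sqrt{\tilde\rho(\tau)}\|_{L^2}$ is nonincreasing. Moreover, $\tau\mapsto\Ent(\rho(\tau))$ is continuous.
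\end{prop}

\begin{proof}
Following \cite{Fischer}, we derive an equation for $\sqrt\rho$. Set $b=\nabla\rho/\rho$ and $S=\nabla^2\rho/\rho-b\otimes b$, both zero on $\{\rho=0\}$. Then $\rho(|S|^2+|b|^4)$ is integrable, and
\[
\partial_\tau\rho=-\tfrac12\nabla^2:(\rho S)+\dv(\rho\nabla U).
\]
Also $\rho\in L^2(0,T;W^{2,1})$, so by Sobolev embedding $\rho\in L^{r_0}([0,T]\times\R^d)$ for some $r_0>1$. Below, square brackets denote increments between arbitrary times $\tau_1<\tau_2$, double integrals are over $[\tau_1,\tau_2]\times\R^d$, and ``locally'' refers to $x$ only.

\textbf{Step 1: Mollification.} Let $\chi_\delta$ be a standard mollifier in $x$. Suppose that $w\ge0$ and $w|X|^r$ are locally integrable, where $1<r<\infty$. Put $w_\delta=w*\chi_\delta+\delta$ and $X_\delta=((wX)*\chi_\delta)/w_\delta$. Then
\begin{equation}\label{eq:moll}
w_\delta^{1/r}X_\delta\to w^{1/r}X\quad\text{in }L^r_{\rm loc}.
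\end{equation}
Indeed, H\"older's inequality gives $w_\delta|X_\delta|^r\le(w|X|^r)*\chi_\delta$, and this majorant converges in $L^1_{\rm loc}$ and a.e. Pointwise convergence holds a.e.\ on $\{w>0\}$ by Lebesgue differentiation, and a.e.\ on $\{w=0\}$ by the majorant. Generalized dominated convergence proves \eqref{eq:moll}.

\textbf{Step 2: Chain rule.} Let $F\in C[0,\infty)\cap C^\infty(0,\infty)$, and suppose that $\omega(r)=-r^2F''(r)$ satisfies $|\omega|+r|\omega'|\le C_Fr$. With $F',\omega,\omega'$ evaluated at $\rho$, we claim that for $\varphi\in C_c^\infty$,
\begin{equation}\label{eq:chain}
\begin{split}
\Big[\int\varphi F(\rho)\Big]=\iint\Big\{&\frac\varphi2\big(\omega|S|^2+(\rho\omega'-\omega)S(b,b)\big)+\omega S(b,\nabla\varphi)\\
&-\frac12\rho F'\,S:\nabla^2\varphi+\nabla U\cdot(\varphi\omega b-\rho F'\nabla\varphi)\Big\}.
\end{split}
\end{equation}
To see this, test the mollified equation with $\varphi F'(\rho_\delta)$. Apply \eqref{eq:moll} with $w=\rho$ to $X=b$ (with $r=4$) and to $X=S$, $\nabla^2\rho/\rho$, $\nabla U$ (with $r=2$). The coefficients $\omega(\rho_\delta)/\rho_\delta$ and $\omega'(\rho_\delta)$ are bounded and converge a.e.\ on $\{\rho>0\}$. Since $|F'(r)|\le C_F'(1+|\log r|)$ and $\rho\in L^{r_0}$, the factor $\sqrt{\rho_\delta}F'(\rho_\delta)$ converges in $L^2_{\rm loc}$. So the right side converges. The left side converges by Jensen's inequality and dominated convergence, because $\rho(\tau_i)$ has finite entropy.

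Take $F=r\log r$ and $\varphi=\zeta_R$. The function $\rho\log^2\rho$ is integrable by \eqref{eq:small} and the $L^{r_0}$ bound, so we may let $R\to\infty$. This gives
\[
[\Ent(\rho)]=-\iint\rho\big(\tfrac12|S|^2+\nabla U\cdot b\big),
\]
which proves continuity of the entropy.

\textbf{Step 3: A weighted inequality.} Suppose also that $\omega>0$, and that $\theta=r\omega'/\omega$ satisfies $\frac12\le\theta\le1$ and $|r\theta'|\le\delta_0$. Put $Q=|S|^2-(1-\theta)S(b,b)$. If $\delta_0=\delta_0(d)$ is small, we claim that for $0\le\zeta\in C_c^\infty$,
\begin{equation}\label{eq:weighted}
c\iint\zeta^4\omega(|S|^2+|b|^4)\le\iint\zeta^4\omega Q+C\iint\omega|\nabla\zeta|^4,
\end{equation}
with $c,C$ depending only on $d$. By \eqref{eq:moll} it suffices to treat smooth positive $\rho$.

Let $s=\tr S+\theta|b|^2$, $Z_1=s|b|^2+2S(b,b)$ and $Z_2=|S|^2-\theta S(b,b)-s^2$. Since $\nabla\omega(\rho)=\theta\omega b$, direct differentiation gives
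\[
\omega Z_1=\dv(\omega|b|^2b),\qquad \omega Z_2=\dv\big(\omega(Sb-sb)\big)+\omega\rho\theta'|b|^4 .
\]
Choose
\[
\kappa=\frac1{2d},\qquad \lambda=\kappa+(1-2\kappa)\frac{1-\theta}\theta\in[\kappa,1-\kappa],\qquad \ell=\kappa\,\frac{3\theta-2}{2\theta}\in\Big[-\frac\kappa2,\frac\kappa2\Big].
\]
The terms in $S(b,b)$ then cancel in the combination
\[
Q-\lambda Z_2-\theta\ell Z_1=(1-\lambda)|S|^2+(\lambda-\ell)s^2+\ell s\tr S .
\]
We have $\lambda-\ell\ge\lambda/2$. Since $\lambda(1-\lambda)\ge\kappa/2$ and $\kappa d\le1$, we also have
\[
|\ell s\tr S|\le\tfrac12\kappa\sqrt d\,|s||S|\le\tfrac12(1-\lambda)|S|^2+\tfrac14\lambda s^2 .
\]
So the combination is at least $\frac\kappa4(|S|^2+s^2)\ge c(|S|^2+|b|^4)$. Multiply by $\zeta^4\omega$ and integrate the divergences by parts. The resulting errors are bounded by
\[
C\iint\omega\big(\delta_0\zeta^4|b|^2+\zeta^3|\nabla\zeta||b|\big)\big(|S|+|b|^2\big).
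\]
Young's inequality now gives \eqref{eq:weighted}.

\textbf{Step 4: The equation for $u=\sqrt\rho$.} Fix a smooth $\vartheta:\R\to[\frac12,1]$ that equals $\frac12$ on $[0,\infty)$, equals $1$ near $-\infty$, and has $|\vartheta'|\le\delta_0$. Define $\omega_j$ by
\[
r\omega_j'/\omega_j=\vartheta(j+\log r),\qquad \omega_j(r)=\sqrt r\ \text{ for }r\ge e^{-j}.
\]
Let $F_j(0)=0$ and $F_j'(r)=\int_r^\infty\omega_j(y)y^{-2}dy$. Steps 2 and 3 apply to $F_j$. The functions $\omega_j$, $F_j'$, $F_j$ are bounded by, and converge to, $\sqrt r$, $2/\sqrt r$, $4\sqrt r$ respectively.

Use \eqref{eq:chain} with $\varphi=\zeta^4$. Its first term is bounded below by \eqref{eq:weighted}, and its second term can be absorbed by Young's inequality. All other terms are bounded uniformly in $j$, since $u$, $ub$ and $uS$ lie in $L^2$. By Fatou's lemma,
\[
u\,(|S|^2+|b|^4)\in L^1_{\rm loc}.
\]
Dominated convergence then extends \eqref{eq:chain} to $F=4\sqrt r$.

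Let $\cH=-\Delta+U$ and $h=\cH u$. By \eqref{eq:moll}, $\nabla u=\frac12ub$ and $\nabla^2u=u(\frac12S+\frac14b\otimes b)$. In particular $u\in L^2(0,T;H^2)$, and $h=0$ a.e.\ on $\{u=0\}$. For smooth positive $u$, the right side of \eqref{eq:qdd} equals $\dv(u^2\nabla(h/u))=h^2-u\cH h$. For such $u$, the right side of \eqref{eq:chain} with $F=4\sqrt r$ is therefore $2\iint(\varphi h^2/u-h\cH\varphi)$. This spatial identity extends to our $u$ by \eqref{eq:moll} with $w=u$. Thus
\begin{equation}\label{eq:root}
\Big[\int\varphi u\Big]=\frac12\iint\Big(\varphi\frac{h^2}u-h\,\cH\varphi\Big),\qquad\varphi\in C_c^\infty .
\end{equation}

\textbf{Step 5: Contraction.} Let $P=e^{-\delta\cH}$. By the Feynman--Kac formula, its kernel is symmetric, positive and bounded by a multiple of the heat kernel. For $\xi\in C_c^\infty$, the functions $\cH^jP\xi=P\cH^j\xi$ therefore decay faster than any polynomial. So do their gradients, by interior elliptic estimates.

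Take $\varphi=\zeta_RP\xi$ in \eqref{eq:root} with $\xi\ge0$, and let $R\to\infty$. The first term on the right converges monotonically. The second converges because $h/(1+|x|^2)\in L^2$. For $f=Pu$ we obtain
\[
[f]=\frac12\int_{\tau_1}^{\tau_2}\big(P(h^2/u)-\cH^2f\big)\,d\tau\quad\text{for a.e. }x.
\]
By Cauchy--Schwarz, $P(h^2/u)\ge(Ph)^2/Pu=(\cH f)^2/f$. The same statements hold for $\tilde f=P\sqrt{\tilde\rho}$. The product rule and the arithmetic--geometric mean inequality give
\[
[f\tilde f]\ge\frac12\int_{\tau_1}^{\tau_2}\big(2\,\cH f\,\cH\tilde f-\tilde f\,\cH^2f-f\,\cH^2\tilde f\big)\,d\tau\quad\text{for a.e. }x.
\]
The right side has integral zero in $x$, since $\cH$ is self-adjoint and $\cH^2P$ is bounded on $L^2$. Letting $\delta\to0$ shows that $\int\sqrt{\rho\tilde\rho}$ is nondecreasing. Both densities have mass one, so the proposition follows.
\end{proof}

\section{Convergence to Quantum Drift-Diffusion}\label{app:conv}

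We prove a statement that tolerates small errors at each step, for later use with particles. Write $d_{\rm BL}$ for the bounded-Lipschitz distance, and let $n=\lfloor T/\eta^2\rfloor+1$.

\begin{prop}[Convergence of Approximate Iterates]\label{prop:conv}
Assume (A1) and (A2). For each $\eta$ in a sequence tending to $0$, let $\rho_0,\rho_1,\dots,\rho_n$ be measures of finite entropy, starting from the fixed $\rho_0$. Suppose that $\max_k\m(\rho_k)\le K$ with $K$ independent of $\eta$, and that
\[
\epsilon:=\sum_{k<n}\Big(\big|\Ent(\rho_{k+1})-\Ent(B_\eta\rho_k)\big|+d_{\rm BL}(\rho_{k+1},B_\eta\rho_k)\Big)\longrightarrow0 .
\]
Then a regular solution $\rho$ with $\rho(0)=\rho_0$ exists, and $\sup_{\tau\le T}\|\rho_{\lfloor\tau/\eta^2\rfloor}-\rho(\tau)\|_{L^1}\to0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho_k=B_\eta^k\rho_0$. Then $\epsilon=0$, and \eqref{eq:lyap} gives the moment bound. Apply Propositions~\ref{prop:conv} and \ref{prop:unique}.
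\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Constants may now depend on $K$, $T$ and $\rho_0$. By Proposition~\ref{prop:unique}, it is enough to prove the conclusion along a subsequence of any given subsequence.

\textbf{Step 1: Narrow compactness.} Let $\cD_k$ and $\cE_{k,t}$ be the dissipations for $\mu=\rho_k$. Summing \eqref{eq:H} gives
\begin{gather}
\Ent(\rho_l)\le\Ent(\rho_k)+C(l-k)\eta^2+\epsilon\qquad(k\le l\le n),\label{eq:almost}\\
\sum_{k<n}\Big(\eta^2\cD_k+\int_0^\eta t\,\cE_{k,t}\,dt\Big)\le C.\label{eq:sum}
\end{gather}
For $\tau=k\eta^2+t^2$ with $0\le t<\eta$, define
\[
\rho^\eta(\tau)=\rho_k,\qquad p^\eta(\tau)=\Phi_\eta\rho_k,\qquad q^\eta(\tau)=\Phi_t\rho_k .
\]
Let $\varphi\in C_c^\infty$. By \eqref{eq:static} and \eqref{eq:sum}, $\cA(p^\eta,\varphi)$ is bounded in $L^2(0,T)$. Summing \eqref{eq:cons} gives, uniformly in $\tau$,
\begin{equation}\label{eq:weak}
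\int\varphi\rho^\eta(\tau)-\int\varphi\rho_0=\int_0^\tau\cA(p^\eta(s),\varphi)\,ds+o(1).
\end{equation}
So the left side is asymptotically equicontinuous, and the moment bound gives tightness. By Arzel\`a--Ascoli, a subsequence of $\rho^\eta$ converges in $d_{\rm BL}$, uniformly in $\tau$, to a narrowly continuous curve $\rho$ with $\rho(0)=\rho_0$. Its entropy and second moment are bounded, by lower semicontinuity. The curves $p^\eta$ and $q^\eta$ have the same limit, because $|\int\varphi\,d(\Phi_t\mu-\mu)|\le t\|L\varphi\|_\infty$.

\textbf{Step 2: The equation.} Let $b^\eta=\nabla\log p^\eta$. By \eqref{eq:static} and \eqref{eq:sum},
\begin{equation}\label{eq:pbound}
\int_0^T\Big(\int p^\eta|b^\eta|^4+\|p^\eta\|_{W^{2,1}}^2\Big)d\tau\le C .
\end{equation}
On a ball $\Omega$, the embedding $W^{2,1}\subset W^{1,1}$ is compact. Ehrling's lemma gives, for every $\beta>0$ and all probability densities $p,p'\in W^{2,1}$,
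\[
\|p-p'\|_{W^{1,1}(\Omega)}\le\beta\|p-p'\|_{W^{2,1}(\Omega)}+C_{\beta,\Omega}\,d_{\rm BL}(p,p').
\]
Thus $p^\eta$ is Cauchy in $L^2(0,T;W^{1,1}(\Omega))$. Along a further subsequence, $p^\eta\to\rho$ and $\nabla p^\eta\to\nabla\rho$ a.e. Fatou's lemma gives $\iint|\nabla\rho|^4/\rho^3<\infty$.

By Scheff\'e's lemma, $\sqrt{p^\eta}\to\sqrt\rho$ in $L^2([0,T]\times\R^d)$. The fields $\sqrt{p^\eta}\,b^\eta\otimes b^\eta$ are bounded in $L^2$ and converge a.e.\ on $\{\rho>0\}$. Hence $p^\eta b^\eta\otimes b^\eta\to\nabla\rho\otimes\nabla\rho/\rho$ weakly in $L^1$. We can now pass to the limit in \eqref{eq:weak}.

\textbf{Step 3: Second derivatives.} In this step $b,M,e$ refer to $q=q^\eta$. Since $d\tau=2t\,dt$, \eqref{eq:sum} gives $\iint qe\le C$. Looking at eigenvalues, we have $|M_-|^2\le e$ and $|M|^2\le e\,(1+\eta|M|)$. By \eqref{eq:static}, $\iint q(|b|^4+|M|)\le C$.

Recall that $\nabla^2q=q(M-\nabla^2V+b\otimes b)$. For a smooth compactly supported matrix field $\Xi(\tau,x)$, Cauchy--Schwarz gives
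\[
\Big|\iint q\,\nabla^2:\Xi\Big|\le C\Big(\iint q\,|\Xi|^2(1+\eta|M|)\Big)^{1/2}.
\]
Letting $\eta\to0$, we get $|\iint\rho\,\nabla^2:\Xi|\le C(\iint\rho|\Xi|^2)^{1/2}$. By the Riesz representation theorem, $\nabla^2\rho=\rho Z$ with $\iint\rho|Z|^2<\infty$. So $\rho$ is a regular solution.

\textbf{Step 4: Total variation.} By \eqref{eq:pbound} and Sobolev embedding, $p^\eta$ is bounded in $L^{r_0}([0,T]\times\R^d)$ for some $r_0>1$. With \eqref{eq:small} and the moment bound, Vitali's theorem gives $p^\eta\log p^\eta\to\rho\log\rho$ in $L^1([0,T]\times\R^d)$. Also
\[
\Ent(B_\eta\rho_k)=\Ent(\Phi_\eta\rho_k)-\int(\Phi_\eta\rho_k)\log\det(\I+\eta M_\eta)\le\Ent(\Phi_\eta\rho_k)+C\eta\sqrt{\cD_k}.
\]
Let $\tau_\eta\to\tau>0$ and $0<\delta<\tau/2$. For $s\in[\tau-2\delta,\tau-\delta]$, $k=\lfloor s/\eta^2\rfloor$ and small $\eta$, apply \eqref{eq:almost} from index $k+1$ to get
\[
\Ent(\rho^\eta(\tau_\eta))\le\Ent(p^\eta(s))+C\eta\sqrt{\cD_k}+C\delta+2\epsilon .
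\]
Average over $s$, let $\eta\to0$, and then let $\delta\to0$. Since $\Ent(\rho(\cdot))$ is continuous by Proposition~\ref{prop:unique},
\[
\limsup_{\eta\to0}\Ent(\rho^\eta(\tau_\eta))\le\Ent(\rho(\tau)).
\]
For $\tau=0$ this follows directly from \eqref{eq:almost}.

For probability densities $f$ and $f'$, Pinsker's inequality gives
\[
\tfrac18\|f-f'\|_{L^1}^2\le\tfrac12\Ent(f)+\tfrac12\Ent(f')-\Ent\big(\tfrac12(f+f')\big).
\]
Apply this to $\rho^\eta(\tau_\eta)$ and $\rho(\tau)$, and use lower semicontinuity in the last term. We conclude that $\rho^\eta(\tau_\eta)\to\rho(\tau)$ in $L^1$. The same argument shows that $\rho$ is continuous in $L^1$. Since $\tau_\eta\to\tau$ was arbitrary, the convergence is uniform on $[0,T]$.
\end{proof}

\section{Porous-Medium Energies}\label{app:pme}

\begin{proof}[Proof of Theorem~\ref{thm:pme}]
Constants here depend only on $m$. For $p=p_t=\Phi_t\mu$ write
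\[
a=\tfrac m{m-1}p^{m-1},\qquad w=a_{xx},\qquad z=p^m,\qquad y=p^{(3m-2)/4},\qquad Y=p^{2m-1}.
\]
Define $\cK(p)=\int y_x^4+(|Y_{xx}|(\T))^2$, where $|Y_{xx}|(\T)$ is the total variation norm. This functional is lower semicontinuous under uniform convergence.

\textbf{Step 1: Dissipation for smooth positive $\mu$.} The solution is then smooth and positive, and
\[
w_t=(m-1)aw_{xx}+2ma_xw_x+(m+1)w^2,\qquad z_t=a_xz_x+mzw .
\]
The maximum principle gives the Aronson--B\'enilan bound $tw\ge-\frac1{m+1}>-\frac12$. Note that $((m-1)az)_x=(2m-1)za_x$. For a smooth function $G$, evaluated at $tw$, integration by parts gives
\[
\frac d{dt}\int zG=\int zw\big[(m-1)G+(1+(m+1)tw)G'\big]-(m-1)t^2\int azG''w_x^2 .
\]
For $\theta\in\{1,2\}$, take the convex function $G_\theta(\alpha)=\frac1{m-1}(1+\theta\alpha)^{(1-m)/\theta}$ and put $E_\theta(t)=\int zG_\theta(tw)$. Then
\[
E_\theta'(t)\le-(m+1-\theta)\,t\int zw^2(1+\theta tw)^{(1-m)/\theta-1}\le0 .
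\]
We have $E_\theta(0)=J(\mu)$, and $E_1(t)=J(B_t\mu)$ by a change of variables. Since $(1+\alpha)^2=1+2\alpha+\alpha^2$, we also have $G_2-G_1\ge\frac12\alpha_-^2$. Set $\kappa_t=\int zw_-^2$. The cases $\theta=2$ and $\theta=1$ give, respectively,
\begin{equation}\label{eq:kappa}
\tfrac12\eta^2\kappa_\eta\le J(\mu)-J(B_\eta\mu),\qquad m\int_0^\eta t\kappa_t\,dt\le J(\mu)-J(B_\eta\mu).
\end{equation}
Next,
\[
\frac1m\int p^{2-m}a_x^4=\int p_xa_x^3=-3\int pa_x^2w\le3\Big(\int p^{2-m}a_x^4\Big)^{1/2}\kappa_t^{1/2}.
\]
Since $p^{2-m}a_x^4$ is a constant multiple of $y_x^4$, this gives $\int y_x^4\le C\kappa_t$. Furthermore,
\begin{equation}\label{eq:Y}
\tfrac m{2m-1}Y_{xx}=\Gamma(p)+zw .
\end{equation}
The left side has mean zero and $\Gamma\ge0$, so $\int|Y_{xx}|\le C\int zw_-\le C(J(\mu)\kappa_t)^{1/2}$. With \eqref{eq:kappa}, we conclude that
\begin{equation}\label{eq:pmeH}
\eta^2\cK(p_\eta)+\int_0^\eta t\,\cK(p_t)\,dt\le C\big(1+J(\mu)\big)\big(J(\mu)-J(B_\eta\mu)\big).
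\end{equation}

\textbf{Step 2: General $\mu\in L^m$.} Approximate $\mu$ in $L^m$ by smooth positive densities $\mu_j$. The porous-medium flow is an $L^1$ contraction. For fixed $t>0$, the pressures are uniformly semiconvex and periodic, hence uniformly Lipschitz. So they converge uniformly, and their derivatives converge boundedly a.e. In particular $B_\eta\mu_j\to B_\eta\mu$ narrowly. By lower semicontinuity of $J$ and $\cK$, \eqref{eq:pmeH} holds for $\mu$. This includes $J(B_\eta\mu)\le J(\mu)$.

The function $x^2/2+\eta a$ is strongly convex on $\R$. The duality argument of Proposition~\ref{prop:inverse}, applied to the periodic lift of $a=a_\eta$, bounds the JKO objective for $\nu=B_\eta\mu$ from below by $J(q)-\int a\,dq+\text{const}$, with equality at $q=p_\eta$. This lower bound is minimized only at $p_\eta$, by strict convexity of $r^m$. Hence $\JKO_\eta(B_\eta\mu)=p_\eta$.

\textbf{Step 3: Consistency.} Let $\varphi\in C^\infty(\T)$ and $f(t)=\int\varphi p_t$. Then $f'=\int\varphi''z=-\int\varphi'pa_x$ is bounded. The equation for $z$ and \eqref{eq:Y} give
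\[
f''(t)=\int\Big(\frac{m^2}{2m-1}\varphi''''\,Y-(m-1)\varphi''\,\Gamma(p_t)\Big).
\]
This holds for general $\mu$ and $t>0$ by the approximation in Step 2. By Taylor's formula,
\begin{equation}\label{eq:pmecons}
\int\varphi\,d(B_\eta\mu-\mu)=\frac{\eta^2}2\int\varphi''\,\Gamma(p_\eta)-\int_0^\eta tf''(t)\,dt+O_\varphi\Big(\eta^3\int p_\eta|a_x|^3\Big).
\end{equation}
Since $\min p\le1$, we have $\|y\|_\infty\le1+\cK^{1/4}$ and $\|Y\|_\infty\le1+\cK^{1/2}$. Also $\int\Gamma\le C(J(\mu)\cK)^{1/2}$. Finally $p|a_x|^3$ is a constant multiple of $y|y_x|^3$, so its integral is at most $C(1+\cK)$.

\textbf{Step 4: The limit.} Let $\rho_k=B_\eta^k\rho_0$, and define $\rho^\eta,p^\eta,q^\eta$ as in Appendix~\ref{app:conv}. Summing \eqref{eq:pmeH} bounds $\int_0^\infty(\cK(p^\eta)+\cK(q^\eta))\,d\tau$ uniformly in $\eta$. By Step 3, the $L^1(\T)$ norms of $Y$ and $\Gamma$ along both curves are bounded in $L^2(0,T)$, and the remainders in \eqref{eq:pmecons} sum to $O(\eta)$. As in Appendix~\ref{app:conv}, along a subsequence the three curves converge narrowly, locally uniformly in $\tau$, to one narrowly continuous curve $\rho$. On $\T$ this is convergence in $W_2$.

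On a set $\{\cK\le R\}$, narrow convergence of densities implies uniform convergence. It also implies $L^1$ convergence of $Y_x$, by compactness in $BV$. Hence $y_x$ converges in measure where the limit density is positive. Since $y_x$ is bounded in $L^4$ and $p^{m/2}$ converges uniformly, $\Gamma$ converges in $L^1(\T)$.

Fatou's lemma now gives $\int_0^\infty\cK(\rho)\,d\tau<\infty$, and $J(\rho(\tau))\le J(\rho_0)$ by lower semicontinuity. The set of times where $\cK(p^\eta)>R$ or $\cK(q^\eta)>R$ has measure $O(1/R)$. Together with the $L^2(0,T)$ bounds, this shows that along both curves $Y\to\rho^{2m-1}$ and $\Gamma\to\Gamma(\rho)$ in $L^1((0,T)\times\T)$. Sum \eqref{eq:pmecons} and use $t\,dt=\frac12d\tau$. In the limit,
\[
\frac d{d\tau}\int\varphi\rho=\frac m2\int\varphi''\,\Gamma(\rho)-\frac{m^2}{2(2m-1)}\int\varphi''''\rho^{2m-1},
\]
which is \eqref{eq:tf}.
\end{proof}

\section{The Particle System}\label{app:particles}

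Here $V=0$. Write $I(p)=\int|\nabla p|^2/p$. For $\mu,\nu\in P_2(\R^d)$ define
\begin{align*}
\mathcal R_\eta(\mu,\nu)={}&\|\Phi_\eta\mu-\Phi_\eta\nu\|_{L^1}+\eta\,|I(\Phi_\eta\mu)-I(\Phi_\eta\nu)|\\
&+|\Ent(B_\eta\mu)-\Ent(B_\eta\nu)|+d_{\rm BL}(B_\eta\mu,B_\eta\nu).
\end{align*}
For $V=0$, the proof of Lemma~\ref{lem:semi} gives $t\nabla^2\log p_t\ge-\frac12\I$ for all $t>0$.

\begin{lemma}[H\"older Stability of One Step]\label{lem:holder}
Let $p=\Phi_1\mu$, $q=\Phi_1\nu$ and $\delta=\|p-q\|_{W^{2,1}}$. Then
\[
\mathcal R_1(\mu,\nu)\le C\big(\m(\mu)+\m(\nu)\big)^{1/2}\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
Note that $\delta\le C$. Let $j_p=(\nabla p,\nabla^2p)/p$. By Jensen's inequality, $\int p|j_p|^r$ is at most the same integral for the heat kernel, so it is bounded for each $r\ge1$. Let $w=\min(p,q)$. Then
\[
w|j_p-j_q|\le|pj_p-qj_q|+\frac wp|p-q|\,|j_q|,\qquad \frac wp|p-q|\le\min(q,|p-q|).
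\]
Cauchy--Schwarz gives $\int w|j_p-j_q|\le C\delta^{1/2}$. A second application gives
\[
\int w|j_p-j_q|\,(1+|j_p|+|j_q|)\le C\delta^{1/4}.
\]
Consider the integrands $|b|^2$, $\log\det(\I+S)$ and $\varphi(x+b)$, where $\varphi$ is $1$-Lipschitz and bounded by $1$. As a function of $j$, each is bounded by $C(1+|j|^2)$ and has increments at most $C|j-j'|(1+|j|+|j'|)$. For the determinant we use $S\ge-\frac12\I$. Split $p$ and $q$ into $w$ plus remainders of mass at most $\delta$. The corresponding integrals against $p$ and $q$ then differ by at most $C\delta^{1/4}$.

It remains to compare $\Ent(p)$ and $\Ent(q)$. We have
\[
|p\log p-q\log q|\le|p-q|\big(1+|\log\max(p,q)|\big).
\]
Since $p,q\le1$, Cauchy--Schwarz and \eqref{eq:small} bound the integral by $C(\m(\mu)+\m(\nu))^{1/2}\delta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Constants may depend on $T$ and $\rho_0$. Set $\nu_0=\rho_0$ and $\nu_{k+1}=B_\eta\mu_k$. These measures have finite entropy, by Lemma~\ref{lem:semi}. The second formula in \eqref{eq:particles} applies the map $\mathrm{id}+\eta\nabla\log\Phi_\eta\mu_k$ to $Y_k^i$. So, conditionally on the particles up to step $k-1$, the $X_k^i$ are independent and the average of their laws is $\nu_k$. We will apply Proposition~\ref{prop:conv} to $(\nu_k)$.

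\textbf{Step 1: Sampling errors.} The identity in the proof of Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:exactm}
\m(B_\eta\mu)=\m(\mu)+\eta^2I(\Phi_\eta\mu).
\end{equation}
Since $I(\Phi_\eta\mu)\le d/2\eta$, we have $\E\,\m(\mu_k)=\E\,\m(\nu_k)\le C/\eta$ for $k\le n$.

Dilate space by $\eta^{-1/2}$, and mark the dilated measures with a hat. This turns the step size into $1$ and can only increase $d_{\rm BL}$, while the other three terms of $\mathcal R_\eta$ are unchanged. Hence
\[
\mathcal R_k:=\mathcal R_\eta(\mu_k,\nu_k)\le\mathcal R_1(\hat\mu_k,\hat\nu_k),\qquad \E\,\m(\hat\mu_k)=\E\,\m(\hat\nu_k)\le C\eta^{-2}.
\]
Let $\delta_k=\|\Phi_1\hat\mu_k-\Phi_1\hat\nu_k\|_{W^{2,1}}$. Each derivative of $\Phi_1\hat\mu_k-\Phi_1\hat\nu_k$ of order at most two is an average of $N$ conditionally independent centered terms. Its expected squared $L^2$ norm is at most $C/N$. Use Cauchy--Schwarz on $\{|x|\le R\}$ and the second moments outside, with $R=N^{1/(d+4)}$. This gives
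\[
\E\,\delta_k\le CR^{d/2}N^{-1/2}+C\eta^{-2}R^{-2}\le C\eta^{-2}N^{-2/(d+4)} .
\]
By Lemma~\ref{lem:holder} and H\"older's inequality, $\E\mathcal R_k\le C\eta^{-3/2}N^{-1/(2d+8)}\le C\eta^{5/2}$. Therefore
\begin{equation}\label{eq:errors}
\E\sum_{k<n}\mathcal R_k\le C\eta^{1/2}.
\end{equation}
The quantity $\epsilon$ of Proposition~\ref{prop:conv} for the sequence $(\nu_k)$ is at most $\sum_{k<n}\mathcal R_k$.

\textbf{Step 2: Moments.} By \eqref{eq:exactm},
\[
\mathcal L(\nu_{k+1})\le\mathcal L(B_\eta\nu_k)+C_1\big(\m(\mu_k)-\m(\nu_k)\big)+C\mathcal R_k .
\]
The middle term has mean zero. By \eqref{eq:lyap} and \eqref{eq:errors}, $\E\,\m(\nu_n)\le\E\,\mathcal L(\nu_n)\le C$. Equation \eqref{eq:exactm} also shows that $\m(\nu_k)$ is a submartingale. Doob's inequality gives $\mathbb P(\max_{k\le n}\m(\nu_k)>K)\le C/K$.

\textbf{Step 3: Conclusion.} Proposition~\ref{prop:conv} applies to every deterministic sequence satisfying its hypotheses. Arguing by contradiction, for all $K,\beta>0$ there is $\beta'>0$ with the following property: if $\eta\le\beta'$, $\epsilon\le\beta'$ and $\max_k\m(\nu_k)\le K$, then
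\[
\sup_{\tau\le T}\|\nu_{\lfloor\tau/\eta^2\rfloor}-\rho(\tau)\|_{L^1}\le\beta .
\]
By Steps 1 and 2, this supremum tends to $0$ in probability. Finally, with $k=\lfloor\tau/\eta^2\rfloor$,
\[
\|\Phi_\eta\mu_k-\rho(\tau)\|_{L^1}\le\mathcal R_k+\|\nu_k-\rho(\tau)\|_{L^1}+\|\Phi_\eta\rho(\tau)-\rho(\tau)\|_{L^1}.
\]
The last term tends to $0$ uniformly in $\tau$, because $\rho([0,T])$ is compact in $L^1$.
\end{proof}

\end{document}
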